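# The Critical Gap of Integer Polynomials in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical factorization of Wu and Zeng reproduces the exact factorization when the error tolerance is below the critical gap. For an absolutely irreducible integer polynomial of degree $(m,n)$ and height $H$, the known lower bound for the relative gap has order $H^{-(2mn+n-1)}$. With $d=m+n$, this paper proves a lower bound of order $H^{-30\mu^{1/3}d^{4/3}}$, where $\mu$ measures the worst singular point of the curve and equals $1$ for nodal curves. In a neighborhood of any nodal polynomial, the bound improves to $H^{-12d}$ and holds for factorable polynomials as well. An explicit family shows that this local exponent is optimal within a factor of $12$. The multiplicative constants depend on the degree, and on the neighborhood in the local bound, and are not computed.

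## 1 Introduction

Wu and Zeng [19] regularized polynomial factorization by stratifying the space of polynomials into factorization manifolds. Their theory depends on the *critical gap* $\theta_f$, the distance from $f$ to the nearest factorization manifold whose closure misses $f$. Every tolerance below $\theta_f$ returns the exact factorization of $f$, and their recovery theorem for empirical data requires errors below $\theta_f/2$. They give no estimate of the gap and remark that one seems hard to obtain. Even simple polynomials can have a very small gap.

**Example 1.1.** The polynomial $f=(100x-1)y+x^8$ is irreducible over $\mathbb C$, but $f-10^{-16}$ is divisible by $100x-1$. Hence $\theta_f\le 10^{-16}$, although no coefficient exceeds $100$. *How small can the critical gap be for a given degree and a given size of integer coefficients?* □

Let $f$ have degree $(m,n)$ and height $H$, and put $d=m+n$. Call $f$ *nodal* if its curve in $\mathbf P^1\times\mathbf P^1$ is reduced and has at most nodes as singularities. By Bertini's theorem, a general member of every squarefree factorization manifold is nodal. Our results are as follows.

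* Every absolutely irreducible $f$ satisfies $\theta_f\ge c\,\|f\|\,H^{-30\mu^{1/3}d^{4/3}}$, with $c$ depending only on the degree (Theorem 5.3). The gradient order $\mu\le 2mn$ is defined in §2. The exponent is $O(d^{4/3})$ for nodal curves, $O(d^{5/3})$ for curves with ordinary multiple points, and $o(d^2)$ whenever $\mu=o(d^2)$.
* Every rational $f$ in a suitable neighborhood of a given nodal polynomial satisfies $\theta_f\ge c\,H^{-12d}$, with $c$ depending on the neighborhood (Theorem 5.4).
* For $m\ge \max(n,2)$, the exponent $12d$ cannot be replaced by any number below $2m$, and $2m\ge d$ (Theorem 6.1).

Near nodal polynomials, the worst-case tolerance therefore has $\Theta(d\log H)$ bits as $H\to\infty$.

For irreducible polynomials the gap is the radius of irreducibility studied by Kaltofen [8], Nagasaka [13], and Kaltofen and May [9]. The closest earlier work is [9], which uses Ruppert's matrix [14, 15]. This matrix is linear in $f$, has $2mn+n-1$ columns, and has full column rank exactly when $f$ is irreducible. A nonzero maximal minor gives
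$$\theta_f\ \ge\ c\,\|f\|\,H^{-(2mn+n-1)}$$
with an explicit $c$. To our knowledge, the quadratic order of this exponent has not been lowered before for either of the classes above. Our exponents are smaller when $m$ and $n$ are large and comparable and, in the first result, $\mu=o(d^2)$. For the analogous problem modulo primes, Ruppert [15] gave conditional examples with exponent $2m$ and expected his upper bound not to be optimal.

The discriminant, which controls root separation in one variable, does not settle the question. An irreducible polynomial close to a product $gh$ can keep all but one of the crossings of $g$ and $h$ as singular points, and then its discriminant is zero. We instead bound the order of contact between an arbitrary algebraic family of irreducible polynomials and the factorable ones, using intersection theory on the normalized family. A duality theorem [5] converts this bound into a height inequality.

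Several classical ideas enter the proof. Positivity of the relative canonical class through Wronskians goes back to Arakelov [1], and counting with Wronskians follows Stöhr and Voloch [17]. Energies on reduction graphs are used as in Zhang [20], and Lemma 3.3 is in the spirit of Bombieri's form of Weil's decomposition theorem [3]. Deriving Liouville inequalities from effective divisors follows McKinnon and Roth [11]. Reducible members of pencils are counted, without regard to order of contact, in [6, 10, 14].

## 2 Preliminaries

Fix $\mathbf m=(m,n)$ with $m,n\ge1$, and let $d=m+n$. As in [19], $\mathbb P^{\mathbf m}$ is the space of complex polynomials of degree at most $m$ in $x$ and $n$ in $y$, with the Euclidean norm of the coefficients. The factorization manifold $\mathscr F^{\mathfrak M}$ consists of the polynomials of degree $\mathbf m$ whose irreducible factors have the degrees and multiplicities listed in $\mathfrak M$. The **critical gap** is
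$$\theta_f=\min\big\{\operatorname{dist}(f,\mathscr F^{\mathfrak M})\ :\ f\notin\overline{\mathscr F^{\mathfrak M}}\big\}.$$

We regard polynomials as bihomogeneous forms on $Q=\mathbf P^1\times\mathbf P^1$. A form of bidegree $(a,b)$ has **size** $a+b$. Let $Y\subset\mathbb P^{\mathbf m}$ be the closed cone of products of two forms of positive size. Irreducibility is always meant over an algebraically closed field. For $f\notin Y$ we have $\theta_f=\operatorname{dist}(f,Y)$.

Let $f\notin Y$, and let $X$ be the normalization of its curve in $Q$. At each point of $X$, take the smaller of the vanishing orders of the two partial derivatives of $f$ in an affine chart. The **gradient order** $\mu(f)$ is the maximum of these numbers and $1$. A node contributes $1$, and an ordinary $r$-fold point contributes $r-1$.

A vector field $\partial$ on $Q$ acts on forms as a derivation preserving bidegrees. These fields span every tangent plane. By Bertini's theorem, for general $\partial$ the $2mn$ zeros of $\partial f$ on $X$ have maximal multiplicity $\mu(f)$. In particular $\mu(f)\le 2mn\le d^2/2$.

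If the point $[f]$ of projective space is algebraic, $\operatorname{ht}(f)$ denotes its absolute logarithmic height. If $[f]$ is rational, then $H(f)=\exp\operatorname{ht}(f)$ is the largest absolute value of a coefficient of the primitive integer multiple of $f$. We use the standard properties of heights and Weil functions [4, Chapters 1–2].

Let $\mathbb K$ be the field of complex Puiseux series in $t$, with valuation $v(t)=1$. The valuation of a vector or form is the least valuation of its coefficients. We write $f\equiv f' \bmod t^k$ if $v(f-f')\ge k$. Also $x_+=\max(x,0)$.

For real divisor classes on a smooth projective variety, $\alpha\le\beta$ means that $\beta-\alpha$ is **pseudoeffective**, that is, numerically a limit of effective classes. This relation is preserved by push-forward under generically finite surjective morphisms. The sum of a pseudoeffective class and a big class is big.

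**Lemma 2.1** [5]**.** *A divisor class on a smooth complex projective variety is pseudoeffective if and only if it has nonnegative degree on every curve that moves in a family covering the variety.*

## 3 Geometry of families of polynomials

A **family** is a morphism from a smooth irreducible complex projective variety $T$ to the projective space of $\mathbb P^{\mathbf m}$, whose general member is outside $Y$. Let $M$ be the pull-back of the hyperplane class. Let $\gamma$ and $\mu$ be the geometric genus and the gradient order of the general member.

An arc $\operatorname{Spec}\mathbb C[[t]]\to T$ gives a form $f$ over $\mathbb C[[t]]$ with $v(f)=0$. An effective $\mathbb Q$-divisor $\Delta=\sum k_EE$ on $T$ is a **contact divisor** if the following holds: whenever $\Delta$ has finite order $k>0$ along an arc with $f\notin Y(\mathbb K)$, there are forms $g,h$ over $\mathbb K$ of positive size with
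$$f\equiv gh \bmod t^k,\qquad v(g)=v(h)=0. \tag{1}$$

Our aim is to bound $\Delta$, or a part of it, by a multiple of $M$. We may pull the family and $\Delta$ back along a generically finite surjection $T'\to T$, since a bound on $T'$ pushes forward to the same bound on $T$. Components contracted by this map may be ignored. The **relevant** divisors $E$ are those that dominate a component of the original $\Delta$.

We use this freedom twice. First, the stack of stable maps to $Q$ is proper [2] and has a finite cover by a scheme [18, Proposition 2.6]. So we may assume that the normalization of the general member extends to a family of stable maps over $T$.

Next choose a general vector field $\partial$ and a general curve $\Lambda$ of bidegree $(1,1)$. After a second base change, the $d$ points over $\Lambda$ and the zeros of $\partial f$ on the generic curve are defined over $\mathbb C(T)$.

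Remove a subset of codimension at least two from $T$, leaving an open set $U$, and resolve the singularities $uw=t^\ell$ of the total space by chains of rational curves. We obtain a flat projective morphism
$$\pi:\mathcal X\to U,$$
where $\mathcal X$ is smooth and maps to $Q$, and the fibers are connected, reduced and nodal. A smooth rational component contracted in $Q$ meets the rest of its fiber in at least two points. The points chosen above extend to sections of $\pi$. Those over $\Lambda$ are denoted by $P_1,\dots,P_d$. Over the general point of a relevant $E$, the pull-back of $\Lambda$ is exactly $\sum P_i$, because $\Lambda$ is general.

For divisors on $\mathcal X$ put $\langle A,B\rangle=\pi_*(A\cdot B)$. This is a divisor class on $U$, hence on $T$. Let $\omega$ be the relative canonical class, and let $L_x,L_y$ be the pull-backs of $\mathcal O(1,0),\mathcal O(0,1)$. Define
$$L=L_x+L_y,\qquad D=mL_x+nL_y+\pi^*M,\qquad R=\omega+2L .$$
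The degree of $L$ on a fiber is $d$. Write the degree of $R$ as $sd$, so that
$$sd=2\gamma-2+2d,\qquad s\ge1 .$$
Let $\delta_E$ be the number of nodes of the fiber over a general point of $E$.

**Lemma 3.1.**

1. *$\langle L,L\rangle=2M$, $\langle D,L\rangle=2dM$ and $\langle D,D\rangle=6mnM$.*
2. *The class $R$ is effective. If $A\in\{L,D,R\}$ and $C$ is effective, then $\langle A,C\rangle\ge0$.*
3. *$\langle R,L\rangle\le2dM$ and $\langle R,D\rangle\le6mnM$.*
4. *$\sum\delta_EE\le6sdM$.*

*Proof.* (1) The variety $\mathcal X$ maps birationally onto the hypersurface $\mathcal X_0=\{f=0\}\subset U\times Q$. Thus $\langle L_x,L_y\rangle=M$ and $\langle L_x,L_x\rangle=\langle L_y,L_y\rangle=0$. The fiber degrees of $L_x$ and $L_y$ are $n$ and $m$. The formulas follow.

(2) The classes $L$ and $D$ have no base points, which proves their cases. The Wronskian of two general sections of $L$ is a nonzero section of $R$. It is defined where $\pi$ is smooth and extends across the remaining set of codimension two. We denote its divisor by $R$ as well.

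We may assume that $C$ is prime. If $C$ is vertical, the claim holds because $R$ has nonnegative degree on every fiber component. If $C$ is horizontal, with multiplicity $a\ge0$ in $R$, write
$$(a+1)R\sim a(\omega+C)+(R-aC)+2aL .$$
The last two terms pair nonnegatively with $C$. By adjunction, $(\omega+C)|_C=\omega_{C/U}$. This bundle has a nonzero section, the Jacobian determinant of the generically étale map $C\to U$. So the first term pairs nonnegatively too.

(3) Adjunction on $\mathcal X_0$ gives $R\sim D-\mathfrak c$. Here $\mathfrak c$ is the effective conductor divisor plus a combination of divisors contracted in $\mathcal X_0$. The contracted divisors pair to zero with $L$ and $D$. Now apply (1) and (2).

(4) The trace map embeds the rank $\gamma$ bundle $\pi_*\omega$ in the direct image of $\omega_{\mathcal X_0/U}$, which is $H^0(Q,\mathcal O(m-2,n-2))\otimes\mathcal O(M)$. Taking a nonzero maximal minor gives $\lambda:=c_1(\pi_*\omega)\le\gamma M$. By (1)–(3),
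$$-\langle\omega,\omega\rangle=-\langle R,R\rangle+4\langle R,L\rangle-8M\le(8d-8)M .$$
Mumford's relation $12\lambda=\langle\omega,\omega\rangle+\sum\delta_EE$, a case of Grothendieck–Riemann–Roch [12], now yields $\sum\delta_EE\le(12\gamma+8d-8)M\le6sdM$. □

For each relevant $E$, fix a general arc transversal to $E$ at a general point. The restriction of $\mathcal X$ to this arc is a regular surface $S$. We use the letter $\Theta$ for the components of its special fiber. For a real function $\psi$ on these components, set
$$A\cdot\psi=\sum_\Theta\psi(\Theta)\,(A\cdot\Theta),\qquad I(\psi)=\sum_{\text{nodes}}\big(\psi(\Theta)-\psi(\Theta')\big)^2,$$
where $\Theta,\Theta'$ carry the two branches of the node. The **energy** $I(\psi)$ is minus the self-intersection of $\sum\psi(\Theta)\Theta$.

**Lemma 3.2.** *Let $A$ be a real divisor of fiber degree zero. For each $E$ in some set of relevant divisors, let $\psi_E$ be a function with $I(\psi_E)\le I_E$, where $I_E>0$. Then*
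$$\sum_E\frac{(A\cdot\psi_E)^2}{I_E}\,E\ \le\ -\langle A,A\rangle .$$

*Proof.* We first show that $\langle A,A\rangle\le0$. Extend $A$ to a smooth projective compactification of $\mathcal X$ over $T$. Choose a smooth birational model $T'\to T$ over which the strict transform of this compactification is flat, and let $A'$ be the pull-back of $A$.

Over a curve $B$ through a general point of $T'$ lies an integral fibered surface. The degree of $\langle A',A'\rangle$ on $B$ is the self-intersection of $A'$ on that surface. It is nonpositive by the Hodge index theorem, since $A'$ is orthogonal to a fiber. Lemma 2.1 gives $\langle A',A'\rangle\le0$, and push-forward gives $\langle A,A\rangle\le0$.

Now average $\psi_E$ over the monodromy of the fiber components along $E$. This preserves $A\cdot\psi_E$ and, by convexity, does not increase the energy. The averaged function defines a vertical divisor $\Gamma_E$ on $\mathcal X$. Apply the first part to $A+\sum_E\frac{A\cdot\psi_E}{I_E}\Gamma_E$ and expand. □

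Let $\psi_i$ be the value of $\psi$ on the component met by $P_i$, and let $\bar\psi$ be the mean of these $d$ values. Put
$$\operatorname{Var}(\psi)=\sum_i(\psi_i-\bar\psi)^2=\frac1d\sum_{i<j}(\psi_i-\psi_j)^2 .$$

**Lemma 3.3.** *With $\psi_E$ and $I_E$ as in Lemma 3.2,*
$$\sum_E\frac{\operatorname{Var}(\psi_E)}{I_E}\,E\le2dM .$$

*Proof.* Let $A_i=P_i-L/d$, so that $A_i\cdot\psi=\psi_i-\bar\psi$. Since $\langle P_i,P_i\rangle=-\langle\omega,P_i\rangle$,
$$-\langle A_i,A_i\rangle=\langle\omega,P_i\rangle+\tfrac2d\langle L,P_i\rangle-\tfrac2{d^2}M\le\langle R,P_i\rangle .$$
The class $L-\sum P_i$ is effective, so $\sum\langle R,P_i\rangle\le\langle R,L\rangle\le2dM$ by Lemma 3.1. Sum Lemma 3.2 over $i$. □

## 4 Contact with the factorization manifolds

For each relevant $E$, choose $g,h$ satisfying (1) on the fixed arc, with $k=k_E$. Name them so that the size $e=e_E$ of $g$ is at most $d/2$.

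Each component $\Theta$ is reduced, so the order of vanishing along $\Theta$ extends to a valuation $v_\Theta$ compatible with $v$ on $\mathbb K$. We evaluate it on forms through local trivializations.

**Lemma 4.1.** *Every pair $g,h$ satisfying* (1) *on this arc obeys*
$$\sum_\Theta(L\cdot\Theta)\,v_\Theta(g)\ge ek,\qquad \sum_\Theta(L\cdot\Theta)\,v_\Theta(h)\ge(d-e)k .$$

*Proof.* Restrict $f$ and $g$ to a general complex curve of bidegree $(1,1)$. They become binary forms of degrees $d$ and $e$, both of valuation zero. The roots of $f$ give $d$ sections of $S$, of which $L\cdot\Theta$ meet $\Theta$, at general points. Hence the first sum equals $v(\operatorname{Res}(f,g))$. But $\operatorname{Res}(f,g)=\operatorname{Res}(f-gh,g)$ is homogeneous of degree $e$ in $f-gh$. The proof for $h$ is the same. □

Small factors are controlled by a Wronskian.

**Lemma 4.2.** *For every integer $j$ with $0\le j\le d/8$,*
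$$\sum_{e_E\le j}k_EE\le29\,jd\,M .$$

*Proof.* Assume $j\ge1$. The $r=16j^2$ monomials of bidegree $(4j-1,4j-1)$ are linearly independent on the generic curve, because $4j-1<\max(m,n)$. Their Wronskian $W$ is therefore a nonzero section of
$$\tbinom r2\omega+r(4j-1)L=\tbinom r2R-r(r-4j)L .$$
By Lemma 3.1, $\langle\operatorname{div}W,L\rangle\le r^2dM=256j^4dM$.

Let $e=e_E\le j$. Among the forms of this bidegree, the multiples of $g^i$ form a subspace of dimension at least $(4j-ie)_+^2$. By Gauss's lemma, the integral multiples of $g,g^2,\dots$ form a flag of direct summands over the valuation ring of $\mathbb K$. Passing to a basis adapted to this flag multiplies $W$ by a unit. Differentiation along the fibers does not lower $v_\Theta$, so
$$v_\Theta(W)\ge v_\Theta(g)\sum_{i\ge1}(4j-ie)_+^2 .$$
By Lemma 4.1, the vertical part of $\operatorname{div}W$ over $E$, paired with $L$, has coefficient at least
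$$k_E\,e\sum_{i\ge1}(4j-ie)_+^2\ \ge\ k_E\int_e^{4j}(4j-x)^2\,dx\ \ge\ 9j^3k_E .$$
The rest of $\operatorname{div}W$ pairs nonnegatively with $L$, and $256/9<29$. □

Large factors are controlled by the gradient. Regard $\partial f$ as a section of $D$ and write
$$\operatorname{div}(\partial f)=Z+V,$$
with $Z$ horizontal and $V$ vertical. Over $E$, the divisor $V$ corresponds to the function $V_E(\Theta)=v_\Theta(\partial f)$. Put $b_E=L\cdot V_E$.

**Lemma 4.3.** *We have $\sum b_EE\le2dM$ and $\sum I(V_E)E\le3\mu d^2M$.*

*Proof.* The first bound is $\langle V,L\rangle\le\langle D,L\rangle$.

For the second, write $Z=\sum a_iZ_i$ with distinct sections $Z_i$ and $1\le a_i\le\mu$. Distinct sections pair nonnegatively, and $-\langle Z_i,Z_i\rangle=\langle\omega,Z_i\rangle\le\langle R,Z_i\rangle$. Lemma 3.1 gives
$$-\langle Z,Z\rangle\le\sum a_i^2\langle R,Z_i\rangle\le\mu\langle R,Z\rangle\le\mu\langle R,D\rangle\le6\mu mnM .$$
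Since $Z\sim D-V$,
$$\sum I(V_E)E\le-\langle V,V\rangle=\langle D,D\rangle-2\langle D,V\rangle-\langle Z,Z\rangle\le6(1+\mu)mnM .$$
Finally $6(1+\mu)mn\le3\mu d^2$. □

The next lemma is the central step. To pass from the part of the curve near $g=0$ to the part near $h=0$, one must cross a region where the gradient is small. No assumption is made on the limiting polynomial, which may have repeated factors.

**Lemma 4.4.** *If $b_E<k_E/4$, there is a function $\psi$ with*
$$0<I(\psi)\le I(V_E),\qquad \operatorname{Var}(\psi)\ge e_Ek_E^2/8 .$$

*Proof.* Add $t^k$ times a general complex form to each of $g$ and $h$. This preserves (1) and ensures that $v_\Theta(g),v_\Theta(h)\le k$ for every $\Theta$.

On $S$ we have $f=0$ and $\partial f\equiv g\,\partial h+h\,\partial g \bmod t^k$. So every valuation $v'$ extending $v$ and centered on the special fiber satisfies
$$v'(g)+v'(h)\ge k,\qquad v'(\partial f)\ge\min\{k,v'(g),v'(h)\}. \tag{2}$$
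In particular,
$$v'(g)=v'(h)\quad\Longrightarrow\quad v'(\partial f)\ge k/2. \tag{3}$$
Define
$$\psi(\Theta)=\operatorname{sign}\big(v_\Theta(g)-v_\Theta(h)\big)\,\big(k/2-V_E(\Theta)\big)_+ .$$
By (3), $|\psi|=(k/2-V_E)_+$.

We claim that $\psi$ cannot be positive on one branch of a node and negative on the other. Suppose it is, and choose coordinates at the node with $t=uw$. The sections $Z_i$ avoid the nodes, so $\partial f$ is a unit times $u^aw^b$, with $a,b<k/2$. For $0\le\tau\le1$, let $v_\tau$ be the monomial valuation with $v_\tau(u)=\tau$ and $v_\tau(w)=1-\tau$. Then $v_\tau(\partial f)<k/2$ for all $\tau$. The continuous function $v_\tau(g)-v_\tau(h)$ has opposite signs at the two endpoints, so it vanishes somewhere. This contradicts (3).

At every node, therefore, the jump of $\psi$ is at most the jump of $V_E$ in absolute value. Hence $I(\psi)\le I(V_E)$.

The $d$ nonnegative values of $V_E$ at the points $P_i$ add up to $b_E<k/4$. So $|\psi_i|>k/4$ for every $i$. Let $N_+$ and $N_-$ count the positive and negative values $\psi_i$. On a component where $\psi<0$, (2) gives $v_\Theta(g)\le V_E(\Theta)$. Lemma 4.1 then yields
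$$ek\le N_+k+b_E,$$
so $N_+\ge e$. Likewise $N_-\ge d-e$. Consequently
$$\operatorname{Var}(\psi)\ge\frac{e(d-e)}d\Big(\frac k2\Big)^2\ge\frac{ek^2}8 .$$
The fiber is connected and $\psi$ is not constant, so $I(\psi)>0$. □

**Theorem 4.5 (Contact Theorem).** *Every contact divisor of a family satisfies*
$$\Delta\le29.6\,\mu^{1/3}d^{4/3}M .$$

*Proof.* Put $z=(\mu d)^{1/3}$, so that $2^{1/3}\le z<d$, and let $j=\lfloor z/8\rfloor$. Divide the relevant divisors into three classes.

Those with $e_E\le j$ contribute at most $\frac{29}{8}zdM$, by Lemma 4.2. Among the others, those with $b_E\ge k_E/4$ contribute at most $8dM$, by Lemma 4.3.

For the remaining divisors, $e_E>z/8$. With $I_E=I(V_E)$, Lemmas 4.4, 3.3 and 4.3 give
$$\sum\frac{k_E^2}{I_E}E\le\frac{128d}{z}M,\qquad \sum I_EE\le3z^3dM .$$
For every $\tau>0$ we have $2k_E\le\tau k_E^2/I_E+I_E/\tau$. The best common choice of $\tau$ bounds the contribution of this class by $\sqrt{384}\,zdM$.

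The theorem follows from $\frac{29}8+8\cdot2^{-1/3}+\sqrt{384}<29.6$. □

Call $E$ **nodal** if its general member is nodal, and let $\Delta^{\mathrm{nod}}$ be the part of $\Delta$ supported on nodal divisors.

**Theorem 4.6 (Nodal Contact Theorem).** *Every contact divisor of a family satisfies*
$$\Delta^{\mathrm{nod}}\le\tfrac{35}3\,dM .$$

*Proof.* Let $E$ be relevant and nodal, and let bars denote reduction at $t=0$. Near a node $p$ of $\bar f=\bar g\bar h$, the surface $f=0$ has equation $uw=t^{\ell_p}$. Here $\ell_p\in\{1,2,\dots,\infty\}$ is the valuation of the critical value of $f$ near $p$. The surface $S$ is obtained by separating the branches when $\ell_p=\infty$, and by inserting a chain of $\ell_p-1$ rational curves otherwise. Both $L$ and $R$ have degree zero on the inserted curves.

Call $p$ a *crossing* if it lies on both $\bar g=0$ and $\bar h=0$. By Hensel's lemma, a crossing lifts to a common zero of $g$ and $h$. There $f$ and its gradient have valuation at least $k$. Since the Hessian is invertible, the critical point of $f$ is congruent to this zero modulo $t^k$. Hence $\ell_p\ge k$.

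Let $\nu=\nu_E$ be the number of crossings with finite $\ell_p$. The fiber of $S$ is connected, so $\nu\ge1$. Put $\rho_E=\nu_E/s$. Since $\delta_E\ge\nu k$, Lemma 3.1(4) gives
$$\sum k_E\rho_E\,E\le6dM. \tag{4}$$

Let $\psi=k$ on the components of $\bar g=0$ and on the chains over their own nodes. On the $i$-th curve of a crossing chain, counted from $\bar g=0$, let $\psi=(k-i)_+$. Let $\psi=0$ elsewhere. Then
$$I(\psi)\le\nu k,\qquad \operatorname{Var}(\psi)=\frac{e(d-e)}dk^2\ge\frac{ek^2}2 .$$
Lemma 3.3 therefore gives
$$\sum_{e_E>s}\frac{k_E}{\rho_E}\,E\le4dM. \tag{5}$$

Now suppose $e\le s$, and let $(a,b)$ be the bidegree of $g$. The curve $\bar g=0$ has canonical degree $2ab-2e$, and separating nodes only lowers this degree. So the total degree of $R$ on its components in $S$ is at most $2ab+\nu\le e(e-1)+\nu$. The divisor $A=R-sL$ has fiber degree zero, and
$$A\cdot\psi\le k\big(\nu-e(s+1-e)\big)\le k(\nu-s),$$
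because $1\le e\le s$. By Lemma 3.1, $-\langle A,A\rangle\le2s\langle R,L\rangle\le4sdM$. Lemma 3.2 now gives
$$\sum_{e_E\le s}k_E\frac{(1-\rho_E)_+^2}{\rho_E}\,E\le4dM. \tag{6}$$

For every $\rho>0$,
$$1\le\frac32\rho+\frac1{6\rho},\qquad 1\le\frac32\rho+\frac{(1-\rho)_+^2}{2\rho}.$$
Adding (4), (5) and (6) with weights $\frac32,\frac16,\frac12$ gives the bound $(9+\frac23+2)dM$. □

## 5 Lower bounds for the critical gap

We first replace the distance to $Y$ by an algebraic expression. For hypersurfaces, expressions of this kind in the Taylor coefficients are familiar; see for example [16].

**Lemma 5.1.** *There are vectors $\mathbf F_0,\dots,\mathbf F_q$ of rational forms in the coefficients of $f$, with $\mathbf F_j$ of degree $q-j$ and $\mathbf F_q\neq0$, such that $\mathbf F_0$ vanishes exactly on $Y$ and the following hold.*

1. *For some $c>0$, every complex $f\notin Y$ satisfies*
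$$\theta_f\ge c\min_{j\ge1}\big(\|\mathbf F_0(f)\|/\|\mathbf F_j(f)\|\big)^{1/j}.$$
2. *For every $f\notin Y$ over $\mathbb K$, there is $y\in Y(\mathbb K)$ with*
$$v(f-y)\ge\max_{j\ge1}\tfrac1j\big(v(\mathbf F_0(f))-v(\mathbf F_j(f))\big).$$

*Proof.* Let $Y'$ be a component of $Y$, of dimension $r$. It is the image of a multiplication map, hence defined over $\mathbb Q$. A general linear map $\alpha:\mathbb P^{\mathbf m}\to\mathbb C^{r+1}$ is finite on $Y'$, and $\alpha(Y')$ is a hypersurface. Treating the entries of $\alpha$ as indeterminates, we obtain a rational polynomial in $(z,\alpha)$, homogeneous in $z$, whose zero set for general $\alpha$ is $\alpha^{-1}(\alpha(Y'))$.

Let $F(z,\alpha)$ be the product of these polynomials over all components, with separate indeterminates for each, and let $q$ be its degree in $z$. Let $\mathbf F_j$ list the coefficients, with respect to $\alpha$, of all partial derivatives of order $j$ in $z$.

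The vector $\mathbf F_0$ vanishes on $Y$. Expanding it at $f$ and evaluating at a nearest point of $Y$ gives $\|\mathbf F_0(f)\|\le C\sum_{j\ge1}\|\mathbf F_j(f)\|\theta_f^{\,j}$. This proves (1).

Now let $f\notin Y$ be defined over $\mathbb K$. The points $[f-y]$ with $y\in Y'(\mathbb K)$ lie on a projective variety of dimension at most $r$. Its reduction at $t=0$ also has dimension at most $r$, so it misses the projectivized kernel of a general complex $\alpha$. For such $\alpha$,
$$v(\alpha(f-y))=v(f-y)\quad\text{for all }y\in Y'(\mathbb K).$$
Every zero $z$ of $F(\cdot,\alpha)$ satisfies $\alpha(z)=\alpha(y)$ for some $y$ in some component. It follows that $v(f-y)\ge v(f-z)$. In particular $F(f,\alpha)\ne0$.

For general complex $\alpha$ and $\xi$, the coefficient of $\tau^j$ in $F(f+\tau\xi,\alpha)$ has valuation $v(\mathbf F_j(f))$. By the Newton polygon, this polynomial in $\tau$ has a root whose valuation is the maximum in (2). Take $z=f+\tau\xi$ for that root. □

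**Lemma 5.2.** *Let $f\in\mathbb P^{\mathbf m}\setminus Y$, and suppose that $[f]$ is algebraic of degree $N$ over $\mathbb Q$. Then*
$$\log\frac{\|f\|}{\theta_f}\le N\big(30\,\mu(f)^{1/3}d^{4/3}\operatorname{ht}(f)+C\big), \tag{7}$$
*where $C$ depends only on $\mathbf m$. If $[f]$ lies in a fixed compact set $\mathcal K$ of nodal points, then*
$$\log\frac{\|f\|}{\theta_f}\le N\big(12\,d\operatorname{ht}(f)+C_{\mathcal K}\big). \tag{8}$$

*Proof.* Let $\mathcal Z$ be a closed subvariety of the projective space of $\mathbb P^{\mathbf m}$, irreducible over $\mathbb Q$ and not contained in $Y$. By Noetherian induction, it suffices to prove the inequalities on a dense Zariski open subset of $\mathcal Z$, with constants depending on $\mathcal Z$. The case $\dim\mathcal Z=0$ is trivial. Otherwise we choose the open subset so that $\mu(f)$ has its generic value $\mu$.

Take a projective resolution $T\to\mathcal Z$ over $\mathbb Q$ on which the entries of each $\mathbf F_j$ generate the ideal of a Cartier divisor $D_j$. Indices with $\mathbf F_j|_{\mathcal Z}=0$ are omitted. Blow up further so that the fractional ideal
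$$\sum_{j\ge1}\mathcal O\big(\tfrac{q!}j(D_0-D_j)\big)$$
is invertible, and write it as $\mathcal O(q!\,\Delta)$. Locally on $T$, the divisor $\Delta$ is the largest of the divisors $(D_0-D_j)/j$. It is effective because $D_q=0$.

By Lemma 5.1(2), $\Delta$ is a contact divisor on every complex component of $T$. By Lemma 5.1(1), an Archimedean Weil function $\lambda_\Delta$ of $\Delta$ satisfies
$$\log(\|f\|/\theta_f)\le\lambda_\Delta(f)+O(1). \tag{9}$$
Here we identify $[f]$ with its preimage on the open set where $T\to\mathcal Z$ is an isomorphism.

The class $M$ is big. So Theorem 4.5 shows that $\beta M-\Delta$ is big for some rational $\beta\le30\mu^{1/3}d^{4/3}$. A multiple of this class then has a nonzero section over $\mathbb Q$. Outside the zeros of that section, the height attached to $\Delta$ is at most $\beta\operatorname{ht}(f)+O(1)$.

This height is a weighted sum of Weil functions over all places. Since $\Delta$ is effective, the sum over any set of places is bounded below by a constant. The place of the given complex embedding has weight at least $1/N$. Therefore $\lambda_\Delta(f)\le N(\beta\operatorname{ht}(f)+O(1))$, and (9) gives (7).

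Nodality is a Zariski open condition defined over $\mathbb Q$. Hence $\Delta^{\mathrm{nod}}$ is defined over $\mathbb Q$, and the compact preimage of $\mathcal K$ in $T(\mathbb C)$ misses the support of $\Delta-\Delta^{\mathrm{nod}}$. On this preimage, (9) holds with $\Delta^{\mathrm{nod}}$ in place of $\Delta$. Repeating the argument with Theorem 4.6 proves (8). □

The case $N=1$ of (7) is the first main result.

**Theorem 5.3 (Critical Gap Theorem).** *For every $\mathbf m=(m,n)$ with $m,n\ge1$, there is $c>0$ such that every absolutely irreducible $f\in\mathbb Q[x,y]$ of degree $\mathbf m$ satisfies*
$$\theta_f\ \ge\ c\,\|f\|\,H(f)^{-30\,\mu(f)^{1/3}d^{4/3}} .$$

The second main result also covers factorable polynomials, whose factors may have irrational coefficients.

**Theorem 5.4 (Linear Gap Theorem).** *Let $\tilde f$ be a nodal complex polynomial of degree $\mathbf m=(m,n)$ with $m,n\ge1$. There are a neighborhood $\Omega$ of $\tilde f$ in $\mathbb P^{\mathbf m}$ and a constant $c>0$ such that every $f\in\Omega$ with $[f]$ rational satisfies*
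$$\theta_f\ \ge\ c\,H(f)^{-12d}.$$

*Proof.* Write $\tilde f=\tilde f_1\cdots\tilde f_r$ with irreducible factors, and put $\tilde f_J=\prod_{i\in J}\tilde f_i$. By compactness, every factor of a polynomial near $\tilde f$ is, after scaling, near a unique $\tilde f_J$. So the irreducible factors of such a polynomial determine a partition of $\{1,\dots,r\}$.

*Local coordinates.* For each node $p$ of $\tilde f$, let $\sigma_p(f)$ be the critical value of $f$ near $p$ in a fixed affine chart. It is holomorphic in $f$, and its differential at $\tilde f$ is evaluation at $p$.

These evaluations are linearly independent. Indeed, let $\mathcal I$ be the ideal of the nodes and $X$ the normalization of the curve $\tilde f=0$. The quotient of $\mathcal I(m,n)$ by $\tilde f\,\mathcal O_Q$ is the direct image of $\omega_X\otimes\mathcal O(2,2)$. Both this sheaf and $\mathcal O_Q$ have vanishing $H^1$, so $H^1(\mathcal I(m,n))=0$. Thus the $\sigma_p$ belong to a holomorphic coordinate system at $\tilde f$.

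Let $Y_J$ be the germ of polynomials having a factor near $\tilde f_J$. Let $(a,b)$ and $(a',b')$ be the bidegrees of $\tilde f_J$ and its cofactor. Multiplication of coprime normalized factors is an immersion [19, Lemma 3.2]. Hence $Y_J$ is a manifold of codimension $ab'+a'b$, on which the normalized factor depends holomorphically on the product.

The curves of $\tilde f_J$ and its cofactor meet in $ab'+a'b$ nodes, and the corresponding $\sigma_p$ vanish on $Y_J$. By comparing dimensions, they define it. All the $Y_J$ are therefore coordinate subspaces in one chart.

*The estimate.* Let $f'\in\mathscr F^{\mathfrak M}$, where $f\notin\overline{\mathscr F^{\mathfrak M}}$, and put $\eta=\|f-f'\|$. After shrinking $\Omega$ and $c$, we may assume that $f'$ is nodal and lies in a small polydisc of this chart.

Suppose that the partition of $f$ refines that of $f'$. Then $f$ is a product of polynomials having the degrees of the irreducible factors of $f'$. Among tuples of those degrees, the irreducible and pairwise coprime ones form a nonempty Zariski open set. This gives $f\in\overline{\mathscr F^{\mathfrak M}}$, a contradiction.

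So there are a block $J$ of $f$ and a block $J'$ of $f'$ with $\emptyset\ne J\cap J'\ne J$. Starting from $f$, set the coordinates defining $Y_{J'}$ equal to zero. This produces $f''\in Y_J\cap Y_{J'}$ with $\|f-f''\|=O(\eta)$.

Let $g$ and $g''$ be the normalized factors of $f$ and $f''$ near $\tilde f_J$. Then $g$ is irreducible, $g''$ is factorable, and $\|g-g''\|=O(\eta)$. Hence $\theta_g=O(\eta)$.

The form $g$ is irreducible of size $e\ge2$, so both of its degrees are positive. The point $[g]$ lies in a fixed compact nodal neighborhood of $[\tilde f_J]$. If it has degree $N$ over $\mathbb Q$, its $N$ conjugates are distinct factors of $f$, so $Ne\le d$. Gelfond's inequality gives $\operatorname{ht}(g)\le\log H(f)+O(1)$. Applying (8) to $g$, we obtain
$$\log(1/\eta)\le12Ne\operatorname{ht}(g)+O(1)\le12d\log H(f)+O(1). \qquad\square$$

Combining these theorems with [19, Theorem 6.2(i)] gives the following.

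**Corollary 5.5.** *Let $f$ be as in Theorem 5.3 or Theorem 5.4. For every positive tolerance below the corresponding bound, the numerical factorization of $f$ is its exact factorization.*

## 6 Sharpness of the linear exponent

The following family is an Archimedean counterpart of Ruppert's examples modulo primes [15, §4]. It is built from consecutive convergents of a continued fraction.

**Theorem 6.1 (Sharpness Theorem).** *Let $m\ge2$ and $n\ge1$. There are a nodal polynomial $\tilde f$ of degree $(m,n)$ and absolutely irreducible rational polynomials $f_N\to\tilde f$ such that $H(f_N)\to\infty$ and*
$$\theta_{f_N}=O\big(H(f_N)^{-2m}\big).$$

*Proof.* Define $G_0=G_1=1$ and $G_i=G_{i-1}+x^2G_{i-2}$. By induction,
$$G_i(0)=1,\qquad\deg G_i=2\lfloor i/2\rfloor,\qquad G_mG_{m-2}-G_{m-1}^2=(-1)^mx^{2m-2}.$$
So $G_{m-1}$ and $xG_{m-2}$ are coprime, and the larger of their degrees is $m-1$. As $A(y)$ and $B(y)$ range over polynomials of degree at most $n$, the forms
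$$u=G_{m-1}A+xG_{m-2}B$$
therefore make up a linear system without base points on $Q$.

Choose $A,B$ general with integer coefficients. The curve $u=0$ is smooth by Bertini's theorem and connected because it is ample. Hence it is irreducible. It meets $x=0$ transversally at the $n$ roots of $A$. Thus $\tilde f=xu$ is nodal.

Now put
$$a_t=xG_{m-1}+tG_m,\qquad b_t=x^2G_{m-2}+txG_{m-1},\qquad \phi_t=a_tA+b_tB .$$
Then $\phi_0=\tilde f$ and
$$G_mb_t-xG_{m-1}a_t=(-1)^mx^{2m}.$$
For small $t\ne0$, the polynomial $a_t$ has a unique root $\xi$ near $0$, and $\xi=-t+O(t^2)$. At this root,
$$b_t(\xi)=(-1)^m\xi^{2m}/G_m(\xi)\ne0 .$$

A nontrivial factorization of $\phi_t$ would be close to $x\cdot u$, so it would contain a factor $x-\xi'$ with $\xi'$ near $0$. Since $A$ and $B$ are linearly independent, $\xi'$ would be a common root of $a_t$ and $b_t$. This is impossible, so $\phi_t$ is irreducible.

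On the other hand, $\phi_t-b_t(\xi)B$ is divisible by $x-\xi$. Hence $\theta_{\phi_t}=O(|t|^{2m})$. The polynomials $f_N=\phi_{1/N}$ are pairwise nonproportional and have height $O(N)$, which proves the theorem. □

At any tolerance above $\theta_{f_N}$, the maximum singularity principle of [19] selects a nontrivial factorization structure for the irreducible polynomial $f_N$. The obstruction therefore lies in the definition of numerical factorization and applies to every algorithm that computes it.

## 7 Conclusions

Near nodal bivariate polynomials, the critical gap of rational data obeys a Liouville inequality whose exponent is linear in the degree. For $m\ge\max(n,2)$, the best exponent valid near every nodal polynomial lies between $m+n$ and $12(m+n)$. Without restriction to a neighborhood, absolutely irreducible polynomials satisfy such an inequality with exponent $30\mu^{1/3}(m+n)^{4/3}$.

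We have not proved a linear exponent for all integer polynomials. Our global bound remains quadratic when $\mu$ is comparable to $d^2$, and factorable polynomials are covered only near nodal ones. The multiplicative constants come from Noetherian induction and Lemma 2.1, so they would have to be made explicit before the bounds could set tolerances in software.
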